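# Approximation Rates Needed for Calculating the Best Approximate Solution by Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an equation $x+Nx=b$ in a Banach space $X$, where the operator $N$ and the element $b$ are approximated from nested subspaces of dimension at most $n$ with a nonincreasing error bound $O(\eta_n)$. This paper asks which rates $\eta_n$ guarantee, throughout a class of spaces, that some linear finite dimensional scheme in $X$ converges to the best approximate solution for all such $b$. For the class of all Banach spaces, the condition $\liminf n^{1/2}\eta_n=0$ supplied by Kantorovich's theory is shown to be necessary. For subspaces of $L_p$, $2<p<\infty$, a necessary and sufficient series condition is found. For subspaces of $L_p$, $1\le p<2$, the critical exponent is shown to be $1/p-1/2$; a logarithmic factor remains undetermined. The examples also give a nonapproximable operator with Kolmogorov numbers $O(n^{-1/2})$, and the sharp exponent in Szankowski's theorem on subspaces of $l_p$, $p<2$, without the approximation property.

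*Key words and phrases.* Best approximate solution, Kantorovich's theory, projection method, Kolmogorov widths, approximation property of order $s$.

## 1. Introduction

Let $N$ be a compact operator on a Banach space $X$. The best approximate solution of the possibly inconsistent equation

$$Ax=b,\qquad A=I+N, \tag{1}$$

is usually calculated from a sequence of finite systems

$$\bar A\bar x=\bar b. \tag{2}$$

Kantorovich's theory [7], extended to singular equations by Wolkowicz and Zlobec [14], relates (1) and (2) through the errors with which $Nx$ and $b$ can be approximated from a subspace $X_n$ of dimension at most $n$; see conditions (V) and (VI) in [14]. If these errors are $O(\eta_n)$ and (2) is formed with a projection $H_n$ onto $X_n$, the convergence theorem [14, Theorem 5] asks that

$$\eta_n\|H_n\|\to0. \tag{3}$$

In [14, Section 6] a basis keeps $\|H_n\|$ bounded. Without a basis one can still achieve $\|H_n\|\le n^{1/2}$, by Kadec and Snobar [6]. In a subspace of $L_p$ one can achieve $\|H_n\|\le n^\alpha$, by Lewis [8]. Here and below

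$$\alpha=|1/2-1/p|,\qquad 1/p+1/p'=1.$$

Could a better analysis, or a different linear method, work with a slower rate? Call a nonincreasing rate $(\eta_n)$ *sufficient* for a class of spaces if it always guarantees a convergent linear scheme, in the sense of Section 2. We prove the following.

(i) A rate is sufficient for all Banach spaces if, and only if, $\liminf n^{1/2}\eta_n=0$.

(ii) For $2<p<\infty$, a rate is sufficient for all closed subspaces of $L_p$-spaces if, and only if,

$$\sum_{n=1}^\infty \frac{1}{n\,(n^\alpha\eta_n)^{p'}}=\infty. \tag{4}$$

(iii) For $1\le p<2$, a rate of order $n^{-\alpha}\log^2 n$ is not sufficient for the closed subspaces of $l_p$.

Thus the rate obtained from (3) cannot be relaxed at all in general Banach spaces. For $p>2$ it can be relaxed exactly as far as (4), and for no $p\ne2$ can its exponent be lowered.

Links between Galerkin's method and approximation properties are known; for convergence with arbitrary right-hand sides see Arendt, Chalendar and Eymard [1]. The results closest to ours are the quantitative forms of Enflo's counterexample [4]. Davie's construction [3] gives the exponent $\alpha$ for $2<p\le\infty$, with a loss of logarithmic factors, and so does not decide (i) or (ii). Conversely, by [6], a compact set on which the identity cannot be approximated by finite rank operators has Kolmogorov widths at least $cn^{-1/2}$; this is noted, for instance, in [15]. We show that this order is attained.

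For $p<2$, subspaces of $l_p$ without the approximation property were found by Szankowski [12]. His estimates, as presented in [9, Section 1.g], give the exponent $\alpha/8$, which (iii) raises to the optimal value $\alpha$. It follows that the theorem of Reinov [10] and Reinov and Latif [11] on the uniqueness of the trace in subspaces of $L_p$ is sharp for $p<2$ as well.

The telescoping of normalized traces used below is due to Enflo and Davie, and our three-term relations are a variant of Szankowski's. The new ingredients are a weighted averaging of projections, which gives the sufficiency of (4), and chains of slowly changing bases, which give (iii). Explicit unbiased bases and a test vector involving all levels at once remove the logarithmic losses in (i) and (ii).

Section 2 reduces the problem to approximation of the identity. The averaged projections are introduced in Section 3, and the spaces are constructed in Section 4. The main results, Theorems 2 and 3, are in Section 5. Section 6 gives two consequences for operator theory.

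## 2. Best Approximate Solutions and Linear Schemes

The scalar field $\mathbb K$ is real or complex. Operators between Banach spaces are bounded and linear, and $C$ denotes constants which may change from line to line.

We write $N(A)$ and $R(A)$ for the null space and range of $A$. Choose closed complements $N(A)^c$ and $R(A)^c$, with associated projections $P_{N(A)^c}$ and $P_{R(A)}$. The generalized inverse is

$$A^+=(A|_{N(A)^c})^{-1}P_{R(A)},$$

and $A^+b$ is the *best approximate solution* of (1).

A *rate* is a nonincreasing sequence $\eta=(\eta_n)$ of positive numbers tending to zero. A *scale* in $X$ is a sequence of subspaces $X_1\subset X_2\subset\cdots$ with $\dim X_n\le n$. The elements for which

$$\|b\|_\eta=\|b\|+\sup_n\ \eta_n^{-1}\operatorname{dist}(b,X_n)$$

is finite form a Banach space $X_\eta$. We use Kantorovich's approximation conditions in the following form:

(V) $N$ maps $X$ boundedly into $X_\eta$.

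(VI) $b\in X_\eta$.

Condition (V) implies that $N$ is compact.

A *linear scheme* is any sequence of finite rank operators $G_j:X\to X$. It *converges at* $b$ if $G_jb\to A^+b$. The operators $J_0^{-1}\bar A^+H$ associated in [14] with finite systems (2), where $\bar b=Hb$, are an example. No restriction is placed on the ranks or norms of the $G_j$. They may depend on $A$, the scale and the rate, but not on $b$.

A rate is *sufficient* for a class of spaces if, for every $X$ in the class, every scale, every $N$ satisfying (V) and every choice of complements, some linear scheme converges at all $b$ satisfying (VI).

**LEMMA 1.** *Let a scale and a rate be given, and let $A=I+N$ with $N$ compact.*

(a) *Suppose that* (V) *holds and that finite rank operators $R_j$ satisfy $\|x-R_jx\|\le\epsilon_j\|x\|_\eta$ on $X_\eta$, where $\epsilon_j\to0$. Then there is a linear scheme with $\|G_jb-A^+b\|\le C\epsilon_j\|b\|_\eta$ for all $b\in X_\eta$ and all large $j$.*

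(b) *If a linear scheme satisfies $G_jb\to A^+b$ weakly for every $b\in X_\eta$, then there are finite rank operators $R_j$ with $R_jb\to b$ weakly for every $b\in X_\eta$.*

*Proof.* The spaces $N(A)$ and $R(A)^c$ have the same finite dimension. Let $D$ vanish on $N(A)^c$ and map $N(A)$ isomorphically onto $R(A)^c$. Then $A+D$ is invertible and $A^+=P_{N(A)^c}(A+D)^{-1}$.

Put $A_j=I+D+R_jN$. By (V), $\|A_j-(A+D)\|\le C\epsilon_j$. Hence, for large $j$, $A_j$ is invertible and $\|A_j^{-1}-(A+D)^{-1}\|\le C\epsilon_j$. The operators $G_j=P_{N(A)^c}A_j^{-1}R_j$ prove (a). Note that $A_jy=R_jb$ is a finite system, since its solution lies in $R(D)+R(R_j)$.

For (b), take $R_j=AG_j+I-P_{R(A)}$. □

If $R_n$ is a projection onto $X_n$, one can take $\epsilon_n=(1+\|R_n\|)\eta_n$. The projection bounds quoted in the Introduction, applied along a subsequence, therefore give the classical result.

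**PROPOSITION 1.** *A rate with $\liminf n^{1/2}\eta_n=0$ is sufficient for all Banach spaces. For $1\le p<\infty$, a rate with $\liminf n^\alpha\eta_n=0$ is sufficient for all closed subspaces of $L_p$-spaces.*

## 3. An Averaged Projection Method in Subspaces of $L_p$

We use the following consequence of Lewis' lemma [8]; see also [13, III.B]. If $E\subset L_p(\mu)$ has dimension at most $d$, where $1<p<\infty$, there is an $h\ge0$ with $\|h\|_p\le1$ such that

$$|e|\le d^{1/2}\,h\left(\int|e|^2h^{p-2}\,d\mu\right)^{1/2}\quad\text{a.e., for every }e\in E. \tag{5}$$

**THEOREM 1.** (*Error of the averaged projections.*) *Let $2<p<\infty$, and let $X$ be a closed subspace of $L_p(\mu)$ with a scale and a rate. For every $K\ge1$ there is a convex combination $R_K$ of projections onto $X_2,X_4,\dots,X_{2^K}$ such that*

$$\|x-R_Kx\|\le C_p\left(\sum_{k=1}^K(2^{k\alpha}\eta_{2^k})^{-p'}\right)^{-1/p'}\|x\|_\eta,\qquad x\in X_\eta, \tag{6}$$

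*where $C_p$ depends only on $p$.*

*Proof.* All indices run from $1$ to $K$. Put

$$c_k=2^{k\alpha}\eta_{2^k},\qquad \Gamma=\sum c_k^{-p'},\qquad t_k=c_k^{-p'}/\Gamma,\qquad a_k=t_kc_k.$$

Then $\sum t_k=1$ and $\|a\|_p=\Gamma^{-1/p'}$. Define $d_k>0$ by $d_k^p=\sum_{j\le k}(7/8)^{k-j}a_j^p$. Thus

$$a_k\le d_k,\qquad \sum d_k^p\le8\|a\|_p^p,\qquad d_j^p\le(8/7)^{k-j}d_k^p\quad(j\le k).$$

Let $h_k$ satisfy (5) for $X_{2^k}$, and define $\rho_k\ge0$ by

$$\rho_k^p=\sum_{j\le k}(3/2)^{k-j}\,2^jd_j^p\,h_j^p.$$

Since $(3/4)(8/7)=6/7$, we have

$$\rho_{k+1}^p\ge\tfrac32\rho_k^p,\qquad h_k\le 2^{-k/p}d_k^{-1}\rho_k,\qquad \int\rho_k^p\le7\cdot2^kd_k^p. \tag{7}$$

By Hölder's inequality, $X$ maps continuously into $L_2(\rho_k^{p-2}d\mu)$. By (5) and (7), this map is injective on $X_{2^k}$. Let $Q_k:X\to X_{2^k}$ be the orthogonal projection for this inner product, and put $R_K=\sum t_kQ_k$.

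Let $\|x\|_\eta\le1$. Choose $r_k$ with $x-r_k\in X_{2^k}$ and $\|r_k\|\le\eta_{2^k}$, and put $g_k=t_kQ_kr_k$. Then

$$x-R_Kx=\sum t_kr_k-\sum g_k.$$

The first sum has norm at most $\sum a_k2^{-k\alpha}\le C_p\|a\|_p$. For the second, orthogonality and Hölder's inequality give

$$\int|g_k|^2\rho_k^{p-2}\le t_k^2\eta_{2^k}^2(7\cdot2^kd_k^p)^{1-2/p}\le7a_k^2d_k^{p-2}\le7d_k^p. \tag{8}$$

Consequently, by (5), (7) and (8),

$$|g_k|\le2^{k/2}(2^{k/p}d_k)^{-p/2}(7d_k^p)^{1/2}\rho_k=\sqrt7\,\rho_k. \tag{9}$$

Put $S=\sum|g_k|^2\rho_k^{p-2}$. Where $S=0$, all $g_k$ vanish, by (9). Elsewhere put $\lambda=S^{1/p}$. By (9), the Cauchy–Schwarz inequality and the geometric growth in (7),

$$\sum|g_k|\le\sqrt7\sum_{\rho_k\le\lambda}\rho_k+S^{1/2}\Big(\sum_{\rho_k>\lambda}\rho_k^{2-p}\Big)^{1/2}\le C_pS^{1/p}.$$

Now (8) gives $\|\sum g_k\|_p^p\le C_p\int S\le C_p\|a\|_p^p$, which proves (6). □

## 4. Construction of the Spaces

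Fix $1\le p\le\infty$, $p\ne2$. Put $m=0$ if $p>2$ and $m=1$ if $p<2$. Put $t=p$ if $p<\infty$, but $t=1$ if $p=\infty$, and let $t'$ be conjugate to $t$.

Let $V_k=(\mathbb K^2)^{\otimes k}$, $k\ge0$, with its Euclidean norm $\|\cdot\|_2$ and standard bilinear form $\langle\cdot,\cdot\rangle$. All orthonormal bases below are real.

We begin with a standard family of mutually unbiased bases, cf. [2]. Let $\mathbb F$ be the field with 16 elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. Index the coordinates of $V_8$ by $\mathbb F\times\mathbb F$. For $c\in\mathbb F$, the vectors

$$(x,y)\mapsto\tfrac1{16}\chi(cxy+\xi x+\zeta y),\qquad \xi,\zeta\in\mathbb F,$$

form an orthonormal basis $B_c$. If $c\ne c'$, a vector of $B_c$ and a vector of $B_{c'}$ have scalar product $\pm1/16$, because summation over $y$ leaves exactly one value of $x$.

A *word of level* $k$ is a sequence $\omega=(c_1,\dots,c_L)$ in $\mathbb F$ of length $L=\lfloor k/8\rfloor$. It determines the orthonormal basis

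$$B_\omega=B_{c_1}\otimes\cdots\otimes B_{c_L}\otimes(\text{standard basis of }V_{k-8L})$$

of $V_k$. Write $|h|_{\omega,r}$ for the $l_r$-norm of the coefficients of $h\in V_k$ in this basis.

Call $M:V_k\to V_l$ *elementary* if $|k-l|\le1$, if $M=I\otimes M'$ with $I$ the identity on the first $\min(k,l)$ factors, and if the Euclidean operator norm of $M$ is at most $3/2$. The transpose of an elementary map is elementary.

**LEMMA 2.** *Let $M:V_k\to V_l$ be elementary, let $\omega,\omega'$ be words of levels $k,l$, and let $e\in B_\omega$. Compare the words in their first $L=\lfloor\min(k,l)/8\rfloor$ positions.*

(a) *If they differ in at most one position, then $|Me|_{\omega',r}\le384$ for $1\le r\le\infty$.*

(b) *If they differ in every position and $1/r=1/2-\alpha$, then $|Me|_{\omega',r}\le384\cdot2^{-k\alpha}$.*

*Proof.* We have $Me=e_1\otimes\cdots\otimes e_L\otimes g$, where the $e_i$ belong to the bases named by $\omega$. The vector $g$ has at most 256 coordinates and $\|g\|_2\le3/2$. Its $l_r$-norm in any orthonormal basis is therefore at most 24. If the words differ in $d$ positions, then

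$$|Me|_{\omega',r}\le24\cdot256^{\,d(1/r-1/2)}.$$

This proves (a). For (b), use $8d=8L\ge k-8$ and $\alpha\le1/2$. □

A *node of level* $k\ge0$ is a pair $u=(k,i)$, $i=1,2,3$. Distinct nodes are *neighbors*, written $u\sim v$, if their levels differ by at most one. A node has at most eight neighbors.

Using twelve distinct elements of $\mathbb F$, assign two letters to each of the six pairs $(k\bmod2,\,i)$. Denote the letters so attached to $u=(k,i)$ by $\sigma_u,\tau_u$. No $\sigma$-letter equals a $\tau$-letter, and neighbors have no letter in common.

For a node $v$ of level $k$, put $L_v=\lfloor k/8\rfloor$. For $u\sim v$ define

$$\omega(v,u,j)=(\underbrace{\sigma_v,\dots,\sigma_v}_{j},\underbrace{\tau_u,\dots,\tau_u}_{L_v-j}),\qquad 0\le j\le L_v.$$

The last of these words, $\omega_v=(\sigma_v,\dots,\sigma_v)$, does not depend on $u$. Let

$$\Omega_v=\{\omega_v\}\quad(p>2),\qquad \Omega_v=\{\omega(v,u,j):u\sim v,\ 0\le j\le L_v\}\quad(p<2).$$

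Then $|\Omega_v|\le(k+1)^m$.

Let $Y_k$ be the $l_p$-sum of the spaces $(V_k,|\cdot|_{\omega,p})$ over all pairs $(v,\omega)$ with $v$ of level $k$ and $\omega\in\Omega_v$. Let $Y$ be the $l_t$-sum of the $Y_k$. For $p<\infty$, $Y$ is isometric to $l_p$. For $p=\infty$ it is an $l_1$-sum of finite dimensional $l_\infty$-spaces.

For $y\in Y$, denote its component in $Y_k$ by $y^{(k)}$, and put

$$q_vy=\sum_{\omega\in\Omega_v}y_{v,\omega}.$$

Let $[h]_{v,\omega}$ be the element with component $h$ at $(v,\omega)$ and zero elsewhere, and write $[h]_v=[h]_{v,\omega_v}$.

Choose unit vectors $w_1,w_2,w_3\in\mathbb R^2$ with sum zero. At each level define $W_i:V_{k+1}\to V_k$ by $W_i(h\otimes z)=\langle z,w_i\rangle h$. Then

$$\sum_iW_i=0,\qquad\sum_iW_i^TW_i=\tfrac32I,\qquad W_iW_i^T=I,\qquad W_lW_i^T=-\tfrac12I\quad(l\ne i). \tag{10}$$

Our space is the closed subspace

$$Z_p=\Big\{y\in Y:\ \sum_iq_{(k+1,i)}y=2\sum_iW_i^Tq_{(k,i)}y\ \text{ for all }k\ge0\Big\}. \tag{11}$$

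Let $E_k$ consist of its elements supported on levels at most $k+1$, and let $E=\bigcup E_k$. Counting coordinates gives

$$\dim E_k\le n_k:=24(k+1)^m2^k.$$

We give $Z_p$ the scale $X_n=\{0\}$ for $n<n_0$ and $X_n=E_k$ for $n_k\le n<n_{k+1}$.

Define

$$\pi_k=\tfrac13\sum_iq_{(k,i)},\qquad \iota_kh=\sum_i[h]_{(k,i)}+\sum_i[W_ih]_{(k-1,i)}\quad(h\in V_k),$$

where the last sum is omitted for $k=0$. By (10), $\iota_k$ maps into $Z_p$, and clearly $\pi_k\iota_k=I$. Comparing $l_p$-norms with Euclidean norms, we find

$$\|\iota_k\pi_ky\|\le6(k+1)^m2^{k/2}\|y^{(k)}\|. \tag{12}$$

For any linear map $T:E\to Z_p$, put

$$\beta_k(T)=2^{-k}\operatorname{tr}(\pi_kT\iota_k).$$

If $Tx=g(x)y$ has rank one, then

$$\beta_k(T)=2^{-k}g(\iota_k\pi_ky). \tag{13}$$

Since $\beta_k(I)=1$, it follows from (12) and (13) that

$$\beta_k(I-R)\to1\quad\text{for every finite rank operator $R$ on }Z_p. \tag{14}$$

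**PROPOSITION 2.** *There is a constant $c>0$ with the following property. Put $\nu_k=c\,(k+1)^{3m/2}n_k^{-\alpha}$. There are $y_{kl}\in E_k$ and $f_{kl}\in Z_p^*$, for $k\ge0$ and $1\le l\le n_k$, such that*

$$\|y_{kl}\|\le1,\qquad |f_{kl}(y)|\le\|y^{(k)}\|\quad(y\in Z_p), \tag{15}$$

*and, for every linear $T:E\to Z_p$ and every $K\ge1$,*

$$\beta_K(T)=\sum_{k<K}\frac{\nu_k}{n_k}\sum_{l=1}^{n_k}f_{kl}(Ty_{kl}). \tag{16}$$

*Proof.* On $Z_p$ we have $\pi_{k+1}=\frac23\sum_iW_i^Tq_{(k,i)}$, by (11). Cyclicity of the trace gives

$$\beta_{k+1}(T)-\beta_k(T)=\frac{2^{-k}}3\sum_{u=(k,i)}\operatorname{tr}(q_uT\phi_u),\qquad \phi_u=\iota_{k+1}W_i^T-\iota_k. \tag{17}$$

By (10), $\phi_uh$ has no component at $u$ itself. More precisely,

$$\phi_uh=\sum_{v\sim u}[M_{vu}h]_v, \tag{18}$$

where $M_{vu}$ is $W_i^T$ for $v=(k+1,l)$, is $-\frac32I$ for $v=(k,l)$, and is $-W_l$ for $v=(k-1,l)$. All these maps are elementary.

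*Case $p>2$.* Expand the trace in $B_{\omega_u}$:

$$\operatorname{tr}(q_uT\phi_u)=\sum_{e\in B_{\omega_u}}\langle q_uT\phi_ue,e\rangle.$$

Here $|\langle q_uy,e\rangle|\le\|y^{(k)}\|$. Since $\sigma_v\ne\sigma_u$ for $v\sim u$, Lemma 2(b) and (18) give $\|\phi_ue\|\le C2^{-k\alpha}$.

*Case $p<2$.* We move every component in (18) to the basis with constant letter $\tau_u$. This is done one tensor factor at a time, as in the fast Fourier transform. Put

$$\Delta_{vuj}h=[h]_{v,\omega(v,u,j)}-[h]_{v,\omega(v,u,j-1)},\qquad \psi_uh=\sum_{v\sim u}[M_{vu}h]_{v,\omega(v,u,0)}.$$

Then

$$\phi_u=\psi_u+\sum_{v\sim u}\sum_{j=1}^{L_v}\Delta_{vuj}M_{vu}. \tag{19}$$

All the maps $q$ vanish on the range of $\Delta_{vuj}$, so this range lies in $E_k$. By (19), so does the range of $\psi_u$. We may therefore apply $T$ to each term separately. With $\omega^*=(\tau_u,\dots,\tau_u)$ of level $k$, we obtain

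$$\operatorname{tr}(q_uT\phi_u)=\sum_{e\in B_{\omega^*}}\langle q_uT\psi_ue,e\rangle+\sum_{v\sim u}\sum_{j=1}^{L_v}\ \sum_{e\in B_{\omega(v,u,j)}}\langle q_uT\Delta_{vuj}e,\,M_{vu}^Te\rangle. \tag{20}$$

The vectors $\psi_ue$ and $\Delta_{vuj}e$ in (20) have norm at most $C$, by Lemma 2(a).

The words used in (20) contain only the letters $\tau_u$ and $\sigma_v$, $v\sim u$. The words of $\Omega_u$ contain only $\sigma_u$ and $\tau_v$, $v\sim u$. These two sets of letters are disjoint. Let $h$ be any of the second arguments $e$ or $M_{vu}^Te$ in (20). Since $1/p'=1/2-\alpha$, Lemma 2(b) gives $|h|_{\omega,p'}\le C2^{-k\alpha}$ for every $\omega\in\Omega_u$. Hence, by Hölder's inequality,

$$|\langle q_uy,h\rangle|\le C(k+1)^{1/p'}2^{-k\alpha}\|y^{(k)}\|.$$

In both cases, after rescaling, (17) is a sum of at most $9(k+1)^m2^k$ terms $f(Ty)$. In each term $|f(z)|\le\|z^{(k)}\|$ for all $z$, the vector $y$ lies in $E_k$, and

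$$\|y\|\le C(k+1)^{m/p'}2^{-k(1+\alpha)}\le\nu_k/n_k.$$

The last inequality holds for large $c$, because $3/2-\alpha-1=1/p'$ when $p<2$. The number $\beta_0(T)=\pi_0(T\iota_01)$ is one more such term for $k=0$. Add zero terms to bring the number at level $k$ to $n_k$, and sum (17) over $k<K$. □

## 5. Conditions for the Existence of a Convergent Scheme

**THEOREM 2.** (*Divergence of all linear schemes.*) *Let $X=Z_p$, where $1\le p\le\infty$ and $p\ne2$, with the scale of Section 4. Suppose that the rate $\eta$ satisfies*

$$(\nu_k/\eta_{n_k})_{k\ge0}\in l_{t'}. \tag{21}$$

*Then for every compact $N$ on $X$, every generalized inverse of $A=I+N$ and every linear scheme $(G_j)$, there is a $b\in X_\eta$ such that $G_jb$ does not converge to $A^+b$, even weakly.*

*Proof.* Put $\theta=2^{-\alpha/2}$ and

$$\kappa_k=\nu_k/\eta_{n_k},\qquad \lambda_k=\sum_{j\le k}\theta^{k-j}\kappa_j,\qquad \delta_k=\nu_k/\lambda_k.$$

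Then $\lambda\in l_{t'}$, by (21). For $j\ge k$ we have $\lambda_j\ge\theta^{j-k}\kappa_k$ and $\nu_j/\nu_k\le(j-k+1)^2\theta^{2(j-k)}$. Therefore

$$\sum_{j\ge k}\delta_j\le\eta_{n_k}\sum_{i\ge0}(i+1)^2\theta^i\le C\eta_{n_k}. \tag{22}$$

Choose signs $\varepsilon_k$ and indices $l_k\in\{1,\dots,n_k\}$ uniformly at random, all independently. Put

$$b_K=\sum_{k<K}\varepsilon_k\delta_k\,y_{kl_k},\qquad f_K=\sum_{k<K}\varepsilon_k\lambda_k\,f_{kl_k}.$$

By (15) and Hölder's inequality, $\|f_K\|\le\|\lambda\|_{t'}$, and $f_K$ converges pointwise to some $f\in X^*$. By (22), $b_K$ converges in $X$ to some $b$.

Given $n$, let $k$ be the least index with $n<n_k$. Then $X_n$ contains $E_j$ for all $j<k$. By (22), the distances of $b_K$ and $b$ from $X_n$ are at most $C\eta_{n_k}\le C\eta_n$. Thus, for every outcome,

$$\|b_K\|_\eta\le C,\qquad\|b\|_\eta\le C. \tag{23}$$

Averaging over the signs removes the mixed terms of $f_K(Tb_K)$. Since $\lambda_k\delta_k=\nu_k$, identity (16) becomes

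$$\beta_K(T)=\mathbf E\,f_K(Tb_K). \tag{24}$$

Let $K\to\infty$. By (14) and bounded convergence,

$$\mathbf E\,f(b-Rb)=1\quad\text{for every finite rank operator $R$ on }X. \tag{25}$$

Suppose now that the theorem is false. Lemma 1(b) gives finite rank operators $R_j$ with $R_jx\to x$ weakly for all $x\in X_\eta$. By the Banach–Steinhaus theorem, the operators $I-R_j:X_\eta\to X$ are uniformly bounded. The random variables $f(b-R_jb)$ are then uniformly bounded, by (23), and tend to zero at every outcome. This contradicts (25). □

**THEOREM 3.** (*Sufficient rates.*) *Let $\eta$ be a rate.*

(a) *It is sufficient for all Banach spaces if, and only if, $\liminf n^{1/2}\eta_n=0$.*

(b) *Let $2<p<\infty$. It is sufficient for all closed subspaces of $L_p$-spaces if, and only if,* (4) *holds. The same is true for the closed subspaces of $l_p$.*

(c) *Let $1\le p<2$. It is sufficient for all closed subspaces of $L_p$-spaces if $\liminf n^\alpha\eta_n=0$. It is not sufficient for the closed subspaces of $l_p$ if*

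$$\inf_n\ \frac{n^\alpha\eta_n}{\log^\gamma(n+1)}>0$$

*for some $\gamma>3/2+1/p'$. When $p=1$, the value $\gamma=3/2$ is also allowed.*

*Proof.* The positive statements in (a) and (c) are Proposition 1. For the negative statements it suffices to verify (21).

(a) Take $p=\infty$, so that $\alpha=1/2$ and $t'=\infty$. If $\liminf n^{1/2}\eta_n>0$, then $\nu_k/\eta_{n_k}=c/(n_k^{1/2}\eta_{n_k})$ is bounded.

(b) Since $\eta$ is nonincreasing, the terms of (4) with $2^{k-1}<n\le2^k$ have sum at most $C(2^{k\alpha}\eta_{2^k})^{-p'}$. If (4) holds, the factor in (6) therefore tends to zero, and Lemma 1(a) applies.

The terms with $n_k\le n<2n_k=n_{k+1}$ have sum at least $\frac12((2n_k)^\alpha\eta_{n_k})^{-p'}$. If the series converges, (21) follows.

(c) Here $\log(n_k+1)$ is comparable to $k+1$, so $\nu_k/\eta_{n_k}\le C(k+1)^{3/2-\gamma}$. This sequence belongs to $l_{p'}$ in the stated cases. □

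*Example 1.* Let $\eta_n$ be of order $n^{-1/4}\log^\gamma n$, and consider subspaces of $L_4$. Proposition 1 applies only for $\gamma<0$. The averaged projections give a convergent scheme for every $\gamma\le3/4$. For $\gamma>3/4$, no linear scheme in $Z_4\subset l_4$ converges at all right-hand sides satisfying (VI), whatever the compact operator $N$.

*Remark 1.* In (c) one can always take $\gamma=2$. The exponent $1/p-1/2$ is thus exact, but the best logarithmic factor for $p<2$ is not determined here.

## 6. Nonapproximable Operators and Nuclear Traces

Theorem 2 concerns condition (VI). The next result shows that the rate $n^{-1/2}$ in (V) does not even guarantee that an operator can be replaced, with small error in norm, by one of finite rank. Recall that the Kolmogorov number $d_n(U)$ is the infimum of $\sup_{\|x\|\le1}\operatorname{dist}(Ux,F)$ over subspaces $F$ with $\dim F<n$. By [6], $U$ is a norm limit of finite rank operators whenever $\liminf n^{1/2}d_n(U)=0$.

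**COROLLARY 1.** *There is an operator $U$ between separable Banach spaces which satisfies $d_n(U)=O(n^{-1/2})$ and is not a norm limit of finite rank operators.*

*Proof.* Take $X=Z_\infty$ and $\eta_n=n^{-1/2}$. Let $X^0$ be the closure of $E$ in $X_\eta$, and let $U:X^0\to X$ be the inclusion. Then $d_{n+1}(U)\le n^{-1/2}$ and $\beta_k(U)=1$.

By (23) and (24), $|\beta_k(T)|\le C\|T\|$ for all $k\ge1$ and all operators $T:X^0\to X$. If $Tx=g(x)y$ with $g\in(X^0)^*$, then (12), (13) and $\iota_k\pi_ky\in X_{n_k}$ give

$$|\beta_k(T)|\le2^{-k}\|g\|\,(1+n_k^{1/2})\,6\cdot2^{k/2}\|y^{(k)}\|\le C\|g\|\,\|y^{(k)}\|\to0.$$

Hence $\beta_k(U-T)\to1$, and so $\|U-T\|\ge1/C$, for every finite rank $T$. □

For $0<s\le1$, a space has the *approximation property of order* $s$, written $AP_s$, if the conditions

$$\sum_i\|f_i\|^s\|y_i\|^s<\infty,\qquad \sum_if_i(x)y_i=0\quad\text{for all }x$$

imply $\sum_if_i(y_i)=0$. This says that $s$-nuclear operators have a well-defined trace. Every Banach space has $AP_{2/3}$ [5], and every closed subspace of an $L_p$-space has $AP_s$ when $1/s\ge1+\alpha$ [10], [11]. For $p>2$ the sharpness of this range follows from Davie's construction. We obtain the remaining case.

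**COROLLARY 2.** *Let $1\le p<2$. The subspace $Z_p$ of $l_p$ fails $AP_s$ for every $s$ with $2p/(p+2)<s\le1$. Consequently, for $0<s\le1$, all closed subspaces of $l_p$ have $AP_s$ if, and only if, $s\le2p/(p+2)$.*

*Proof.* The inequality $s>2p/(p+2)$ means $s(1+\alpha)>1$, and it gives

$$\sum_kn_k(\nu_k/n_k)^s<\infty.$$

Let $K\to\infty$ in (16), first with $T=I$ and then with an arbitrary rank one operator $T$. By (14) and the Hahn–Banach theorem,

$$\sum_{k,l}\frac{\nu_k}{n_k}f_{kl}(y_{kl})=1,\qquad \sum_{k,l}\frac{\nu_k}{n_k}f_{kl}(x)\,y_{kl}=0\quad(x\in Z_p).$$

In view of (15), $Z_p$ fails $AP_s$. The converse is the result quoted above. □

In particular, Grothendieck's exponent $2/3$ for the uniqueness of the trace cannot be increased even for subspaces of $l_1$.
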